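# Bayesian adjustment for informative sampling can be inconsistent under completely random sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Pati, Reich and Dunson proved weak posterior consistency for a joint model of geostatistical outcomes and their sampling locations. We show that under their conditions this cannot be strengthened to consistency for the mean surface. The true locations are uniform on the unit square, the true surface and error variance are drawn from their priors, and the fitted log intensity is a Matérn process without covariates. Suppose that the prior density of its range behaves like a power near zero, and that very large ranges and very small variances have little prior mass. The posterior range then collapses to order $1/n$. The posterior has an explicit random limit, built from the closest pairs of observations, and is inconsistent for the mean surface, its spatial average and the error variance. For range priors with stretched exponential tails, and a process variance bounded away from zero and infinity, we find the threshold for collapse. Where collapse occurs we obtain the exact contraction exponent for the spatial average, which can be arbitrarily small.

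*Some key words:* Cox process; Fixed-domain asymptotics; Matérn covariance; Poisson limit; Posterior inconsistency; Preferential sampling.

## 1. INTRODUCTION

When the choice of sampling sites depends on the surface being measured, standard geostatistical inference is biased (Diggle et al., 2010). Pati et al. (2011) proposed a Bayesian correction in which the log sampling density enters the outcome model with a coefficient $a$. Using the theorem of Schwartz (1965), they showed that the posterior concentrates on weak neighbourhoods of the true joint law of location and outcome, with no tail condition on the prior for the spatial range. They interpreted this as consistent estimation of the sampling density and the mean surface. Son et al. (2024) use the same argument for spatial causal inference.

A correction of this kind should at least be harmless when the sites are chosen completely at random. We show that it need not be. Under common priors, including a gamma prior for the range, the posterior explains uniform locations by an intensity that fluctuates on a scale too fine to resolve. It then corrects the outcomes for a selection bias that does not exist. Theorem 1 gives the limiting posterior, in which the error in the mean surface does not vanish. Theorem 2 gives a matching lower and upper bound on the contraction exponent when a lighter prior tail slows the collapse, and determines how light the tail must be to prevent it.

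The closest precedent is the example of Barron et al. (1999), where a specially constructed prior on oscillating densities is weakly but not strongly consistent at the uniform density. Bariletto & Walker (2025) argue that such failures are unlikely under sensible priors, while Linero (2026) obtains inconsistency from the tail of a hyperprior on a concentration parameter. In geostatistics it is known that the Matérn range cannot be estimated consistently on a fixed domain (Zhang, 2004; Li, 2022), and that the slope on a smooth spatial covariate may not be estimable (Datta & Stein, 2025). Those results concern parameters that no method can recover. Here the posterior fails for the spatial average, which the sample mean estimates at rate $n^{-1/2}$. To our knowledge neither this failure, its limit law nor the exponents below have appeared before. The proofs are in the Appendix.

## 2. MODEL AND SAMPLING SCHEME

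Let $\mathcal D=[0,1]^2$. Without covariates in the location density, the model of Pati et al. (2011) takes the pairs $(s_i,y_i)$ to be conditionally independent, with

$$
s_i\sim p(s)=\frac{e^{\xi(s)}}{\int_{\mathcal D}e^{\xi}},\qquad y_i\mid s_i\sim N\{\mu(s_i),\sigma^2\},\qquad \mu=\eta+a\xi. \tag{1}
$$

Given $\psi=(\tau,\rho,\nu)$, the process $\xi$ is centred Gaussian, with covariance at distance $t$

$$
c(t)=\tau^2k_\nu(t/\rho),\qquad k_\nu(t)=\frac{(2\nu^{1/2}t)^\nu\,\mathcal K_\nu(2\nu^{1/2}t)}{2^{\nu-1}\Gamma(\nu)},
$$

where $\mathcal K_\nu$ is the modified Bessel function. Write $\Pi$ for the prior, $\Pi_n$ for the posterior and $\bar\mu=\int_{\mathcal D}\mu$.

**ASSUMPTION 1.** *The quantities $a,\sigma,\eta,\tau,\rho,\nu$ are a priori independent, and $\xi$ depends on them only through $\psi$. The support of $\nu$ is a compact subset of $(0,\infty)$ with maximum $\bar\nu$. The prior of $a$ has a bounded density, and $\liminf_{t\to0}\Pi(|a|\le t)/t>0$. The variance $\sigma^2$ has an inverse gamma density $\pi_\sigma$. Finally, $\eta=\beta+\eta_r$, where $\beta$ has a normal density $\pi_\beta$ and $\eta_r$ is any independent random continuous function.*

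The data are generated by the following law $Q$. Draw $(\mu_0,\sigma_0)$ once from the prior of $(\eta,\sigma)$. Independently, draw $s_1,s_2,\ldots$ uniformly on $\mathcal D$ and $e_1,e_2,\ldots$ from $N(0,1)$, and set

$$
y_i=\mu_0(s_i)+\sigma_0e_i. \tag{2}
$$

This is model (1) with $\xi=0$ and $a=0$. The analysis that ignores the sampling mechanism is correctly specified, and by Doob's theorem it is consistent for almost every $(\mu_0,\sigma_0)$.

We say that $X_n\to x$ *in posterior probability* if $\Pi_n(|X_n-x|>\epsilon)\to0$ in $Q$-probability for every $\epsilon>0$.

## 3. THEORETICAL PROPERTIES

### 3·1. *The limiting posterior*

**ASSUMPTION 2.** *For some $\gamma,c_0>0$, the prior density of $\rho$ is asymptotic to $c_0t^{\gamma-1}$ as $t\to0$. All prior moments of $\rho$ and of $1/\tau$ are finite.*

Assumptions 1–2 and the conditions of Theorem 1 of Pati et al. (2011) hold together if, for example, $\eta_r$ is Matérn, both ranges have gamma priors, the Matérn variances and smoothnesses are uniform on compact subintervals of $(0,\infty)$, and $a$ is normal. Assumption 2 also covers the inverse gamma prior for $\tau^2$ and the uniform prior for $\rho^2$ in their simulation study.

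The following heuristic explains the result. When $\rho$ is very small, the locations look uniform, but size-biasing makes the values $\xi(s_i)$ approximately independent $N(\tau^2,\tau^2)$ variables. The outcomes therefore identify $\eta+a\tau^2$ and $\sigma^2+a^2\tau^2$, whereas $\bar\mu$ is close to $\int\eta$. The shift $a\tau^2$ is the familiar preferential sampling bias (Diggle et al., 2010). Only pairs of sites at distance $O(\rho)$ can reveal it, and when $\rho$ is of order $1/n$ their number stays bounded in probability.

To state the limit, put $r=n\rho$ and $\theta=(a,\tau,\nu,r)$, and let

$$
c_\theta(t)=\tau^2k_\nu(t/r),\qquad J_\theta=2\pi\int_0^\infty\{e^{c_\theta(t)}-1\}\,t\,dt .
$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_2(\cdot,\cdot\,;x)$ be the standard bivariate normal density with correlation $x$. Let $\mathcal N$ be a Poisson process on $(0,\infty)\times\mathbb R^2$ with intensity $\pi t\,\phi(e)\phi(e')$, independent of $(\mu_0,\sigma_0)$. For $a^2\tau^2<\sigma_0^2$, set $b=a/\sigma_0$ and

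$$
g_\theta(t,e,e')=\exp\{c_\theta(t)\}\,\frac{\phi_2\{e-bc_\theta(t),\,e'-bc_\theta(t);\,b^2c_\theta(t)\}}{\phi(e)\phi(e')},\qquad
L_\theta(\mathcal N)=\exp(-J_\theta/2)\prod_{x\in\mathcal N}g_\theta(x).
$$

Define also

$$
w_\theta=E_\Pi\left\{\frac{\pi_\beta(\beta-a\tau^2)}{\pi_\beta(\beta)}\,\Big|\,\eta=\mu_0\right\}\frac{\pi_\sigma(\sigma_0^2-a^2\tau^2)}{\pi_\sigma(\sigma_0^2)} .
$$

Both $w_\theta$ and $L_\theta$ are zero when $a^2\tau^2\ge\sigma_0^2$. The limit is the random probability measure

$$
\Lambda(d\theta)\ \propto\ w_\theta\,L_\theta(\mathcal N)\,r^{\gamma-1}dr\;\Pi(da,d\tau,d\nu). \tag{3}
$$

**THEOREM 1.** *Suppose that Assumptions 1–2 hold and the data follow $Q$. The right side of (3) almost surely has finite positive mass, and the following statements hold.*

(i) *For every Borel set $A$, $\Pi_n\{(a,\tau,\nu,n\rho)\in A\}$ converges in distribution to $\Lambda(A)$.*

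(ii) *For every Lipschitz function $F$, the quantities*

$$
\int_{\mathcal D}F(\mu-\mu_0)-\int F(a\tau z-a\tau^2)\phi(z)\,dz,\qquad
\sigma^2-\sigma_0^2+a^2\tau^2,\qquad
\|p-1\|_1-\{4\Phi(\tau/2)-2\}
$$

*tend to zero in posterior probability.*

Thus a posterior draw of the mean surface differs from the truth by a shift $-a\tau^2$ and fluctuations of variance $a^2\tau^2$. Since $\Lambda(a=0)=0$, taking $F(x)=x$ gives the next result.

**COROLLARY 1.** *Under the conditions of Theorem 1,*

$$
\lim_{\delta\to0}\limsup_{n\to\infty}E_Q\,\Pi_n\big(|\bar\mu-\bar\mu_0|\le\delta\ \text{ or }\ |\sigma^2-\sigma_0^2|\le\delta\big)=0. \tag{4}
$$

*Hence, for prior-almost every fixed $(\mu_0,\sigma_0)$, the posterior is inconsistent for $\bar\mu$, for $\mu$ in $L_1$, and for $\sigma^2$. If $\Pi(a>0)=1$, the $Q$-coverage of an equal-tailed credible interval for $\bar\mu$, of any fixed level below one, tends to zero.*

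Indeed, consistency on a set of truths of positive probability would contradict (4), and a positive $a$ gives $\Pi_n(\bar\mu<\bar\mu_0)\to1$ in probability.

### 3·2. *Contraction under lighter tails*

A natural response is to put less prior mass on short ranges, for instance through a density proportional to $\exp(-t^{-\kappa}-t^\lambda)$.

**ASSUMPTION 3.** *For some $\kappa,\lambda\in(0,\infty)$,*

$$
-\log\Pi(\rho\le t)=t^{-\kappa+o(1)}\quad(t\to0),\qquad -\log\Pi(\rho>t)=t^{\lambda+o(1)}\quad(t\to\infty).
$$

*The support of $\tau$ is a compact subset of $(0,\infty)$, and all prior moments of $\|\eta\|_\infty$ are finite.*

**THEOREM 2.** *Suppose that Assumptions 1 and 3 hold and the data follow $Q$.*

(i) *If*

$$
\frac1\kappa>\bar\nu+\frac12+\frac{2\bar\nu}{\lambda}, \tag{5}
$$

*then, in posterior probability,*

$$
\frac{\log\rho}{\log n}\to-\frac{2}{2+\kappa},\qquad \frac{\log|\bar\mu-\bar\mu_0|}{\log n}\to-\frac{\kappa}{2+\kappa}.
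$$

(ii) *If the reverse strict inequality holds in (5), then $\Pi_n(\rho\le n^{-1/2})\to0$ in probability.*

For example, take the exponential covariance $\nu=1/2$, with $\lambda=1$ and $\kappa=1/3$. The posterior error in the spatial average is then $n^{-1/7+o(1)}$. By letting $\kappa$ decrease, one obtains consistent posteriors for $\bar\mu$ with arbitrarily small contraction exponents.

## 4. DISCUSSION

The mean surface is defined at unsampled sites, while weak consistency controls only the law of what is sampled. The two can differ because the prior lets selection act at scales finer than the spacing of the data. Tail conditions on an inverse range, such as those of van der Vaart & van Zanten (2009), therefore matter in this model even for a linear functional of the mean. Under Assumptions 1 and 3, any $\kappa\ge2$ prevents collapse at every smoothness.

Our results concern uniform locations, which have prior probability zero but form the basic noninformative design. They concern the exact Gaussian process, and not approximations with a fixed number of knots, and they do not indicate the sample size at which collapse becomes visible. We have not treated equality in (5), priors with substantial mass near $\tau=0$, or the contraction rate in case (ii) of Theorem 2.

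## APPENDIX

Throughout, $C$ is a positive constant that does not depend on $n$ and may change between occurrences. Uniformly over the support of $\nu$, we have $0<k_\nu(t)\le Ce^{-t/C}$ and $k_\nu(t)\to1$ as $t\to0$. The spectral density of $\xi$ is

$$
(4\pi)^{-1}\tau^2\rho^2\{1+\rho^2|\omega|^2/(4\nu)\}^{-\nu-1}. \tag{A1}
$$

Write $c_i(s)=c(|s-s_i|)$ and $c_{ij}=c_i(s_j)$. Let $\Gamma$ be the matrix with zero diagonal and off-diagonal entries $c_{ij}$, and put $Z(\xi)=\int_{\mathcal D}\exp(\xi-\tau^2/2)$. For fixed locations and $\psi$, and nonnegative $f$, the Cameron–Martin formula gives

$$
E\Big\{f(\xi)\prod_i p(s_i)\Big\}=\exp\Big(\sum_{i<j}c_{ij}\Big)\,E\Big\{(fZ^{-n})\Big(\xi+\sum_ic_i\Big)\Big\}. \tag{A2}
$$

The same shift describes the Palm distributions of a log Gaussian Cox process (Coeurjolly et al., 2017).

### *Proof of Theorem 1*

We first bound the marginal likelihood of ranges that the locations can detect. We use Theorem 2 of Diakonikolas et al. (2018) in the following form. From $n$ observations on $K$ classes, a given distribution can be tested against all distributions at $\ell_1$ distance at least $\epsilon$, with both error probabilities at most $C\exp\{-\min(n\epsilon^2,n^2\epsilon^4/K)/C\}$.

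**LEMMA 1.** *Let $0<t\le1$ and $x>0$, and let $H\subset\{\psi:\tau\ge t,\ x\le\rho\le2x\}$ have positive prior mass. Let $\ell$ be the likelihood ratio, relative to $Q$, of the marginal law given $\psi\in H$ of either the data or the locations alone. Then, with $C$ free of $t,x,H$,*

$$
E_Q\,\ell^{1/2}\le Ce^{-\mathcal E/C},\qquad \mathcal E=\min\big\{n^2t^4x^2,\ (nt^2x^{-2\bar\nu})^{1/(\bar\nu+1)}\big\}.
$$

*Proof.* We may assume $\mathcal E\ge1$. Then $h_0=\min[x,\{x^{2\bar\nu}/(nt^2)\}^{1/(2\bar\nu+2)}]\le1$. Divide $\mathcal D$ into $K=h^{-2}$ squares of side $h\in[h_0/2,h_0]$. In the $k$th square, let $I_k$ be the concentric square of side $h/2$, and let $I_k'$ be the part outside the concentric square of side $3h/4$. Let $f_k$ be a rescaled copy of a fixed smooth function, equal to one on $I_k$ and supported in that square of side $3h/4$.

Fix an integer $l\ge\bar\nu+1$. By (A1) and $h\le\rho$, the squared Cameron–Martin norm of $f=\sum z_kf_k$ is at most

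$$
C\tau^{-2}\rho^{-2}(\rho/h)^{2\nu+2}\int|\hat f|^2(1+h^2|\omega|^2)^l\,d\omega\le C\tau^{-2}(\rho/h)^{2\nu}\sum z_k^2,
$$

because the supports are disjoint. Take $\epsilon=t(h/x)^{\bar\nu}/C\le1$ with $C$ large. The covariance of $\xi$ then dominates that of $\epsilon\sum\zeta_kf_k$, where the $\zeta_k$ are independent standard normal variables. We may thus write $\xi=\xi'+\epsilon\sum\zeta_kf_k$ with $\xi'$ independent of the $\zeta_k$.

Write $p(I)=\int_Ip$. The log ratio $\log\{p(I_k)/p(I_k')\}$ is $\epsilon\zeta_k$ plus a function of $\xi'$. Consider the partition formed by all the $I_k$, all the $I_k'$ and the remainder. Suppose that on this partition $p$ is within $\ell_1$ distance $\delta\epsilon/8$ of the uniform law, where $\delta=1/128$. For at least half of the indices, both $p(I_k)$ and $p(I_k')$ then have relative error at most $\delta\epsilon$. For each such index, $\zeta_k$ lies in an interval of length $8\delta$ determined by $\xi'$. The probability of this event is at most $2^K(4\delta)^{K/2}\le e^{-K}$.

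By the choice of $h$, both $K$ and $n^2\epsilon^4/K$ are at least $\mathcal E/C$, and so is their geometric mean $n\epsilon^2$. The cited test $\chi$ therefore satisfies $E_Q\chi+E_Q\{\ell(1-\chi)\}\le Ce^{-\mathcal E/C}$. Finally, the Cauchy–Schwarz inequality gives $E_Q\ell^{1/2}\le(E_Q\chi)^{1/2}+[E_Q\{\ell(1-\chi)\}]^{1/2}$. □

We next find the likelihood when $\rho=r/n$. Fix $\theta$ and $\sigma_0$ with $b^2\tau^2<1$. Consider the law of $(s_i,e_i)_{i\le n}$ under which the locations follow (1) and

$$
e_i=b\{\xi(s_i)-\tau^2\}+(1-b^2\tau^2)^{1/2}\varepsilon_i, \tag{A3}
$$

where the $\varepsilon_i$ are independent standard normal variables and $\xi$ is integrated out. Let $L_{n,\theta}$ be its likelihood ratio relative to the law $P$ of independent uniform locations and standard normal errors. Define

$$
\mathcal N_n=\{(n|s_i-s_j|,e_i,e_j):i<j\le n\}.
$$

**LEMMA 2.** *The variable $L_\theta(\mathcal N)$ is positive and has mean one. Under $P$, $L_\theta(\mathcal N_n)\to L_\theta(\mathcal N)$ in distribution, jointly for finitely many $\theta$. Moreover, $L_{n,\theta}-L_\theta(\mathcal N_n)\to0$ in probability, and the sequence $L_{n,\theta}$ is uniformly integrable.*

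*Proof.* Constants here may depend on $\theta$ and $b$. The rescaled distances $n|s_i-s_j|$ converge on bounded intervals to a Poisson process of intensity $\pi t$ (Silverman & Brown, 1978). The pairs involved are disjoint with probability tending to one, so $\mathcal N_n$ converges to $\mathcal N$ on each set $\{t\le T\}$. Also

$$
|\log g_\theta(t,e,e')|\le Cc_\theta(t)(1+e^2+e'^2). \tag{A4}
$$

The points with $t>T$ therefore contribute at most $C\int_T^\infty tc_\theta(t)\,dt$ to the expected absolute log product, uniformly in $n$. This proves positivity and convergence in distribution. Averaging over $(e,e')$ gives $Eg_\theta=\exp\{c_\theta(t)\}$ and, by Pinsker's inequality, $E|g_\theta-1|\le Cc_\theta(t)$. The Poisson product formula then yields $E\prod g_\theta=\exp(J_\theta/2)$.

Now let $(\xi,\varepsilon)$ be independent of the data. Put $U_i=b\xi(s_i)+(1-b^2\tau^2)^{1/2}\varepsilon_i$. Given the locations, $U$ has covariance $S=I+b^2\Gamma\ge(1-b^2\tau^2)I$. Applying (A2) and then Gaussian conditioning on $U=e-b\Gamma1$ gives

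$$
L_{n,\theta}=G_n\,E\{Z(\xi+\Delta)^{-n}\mid s,e\}, \tag{A5}
$$

where

$$
G_n=\exp\Big(\sum_{i<j}c_{ij}\Big)\frac{N(e;b\Gamma1,S)}{N(e;0,I)},\qquad
\Delta=\sum_i\alpha_ic_i,\qquad \alpha=1+bS^{-1}(e-b\Gamma1-U).
$$

Let $d=(\log n)^2/n$, and call a pair close if its distance is at most $2d$. Covariances at distances beyond $d$ are smaller than every power of $1/n$; we call such terms negligible. With probability tending to one:

- there are at most $(\log n)^5$ close pairs;
- they are disjoint, since $n^3d^4\to0$;
- $\|\xi\|_\infty$, $\max|e_i|$ and $\max|U_i|$ are at most $C(\log n)^{1/2}$.

On this event $S$ is, up to negligible terms, block diagonal with blocks of size one or two and eigenvalues bounded away from zero. It follows that

$$
G_n=\{1+o_P(1)\}\exp(J_\theta/2)L_\theta(\mathcal N_n)
$$

and $\max|\alpha_i|\le C(\log n)^{1/2}$. If $i$ belongs to no close pair, $\alpha_i$ differs negligibly from $\alpha_i^0=1+b(e_i-U_i)$.

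The function $\Delta$ is negligible outside the discs of radius $d$ about the locations. Discs belonging to close pairs contribute at most $Cn(\log n)^5d^2\exp\{C(\log n)^{1/2}\}=o(1)$ to either side of the next display. Thus

$$
n\{Z(\xi+\Delta)-Z(\xi)\}=\frac1n\sum_iX_i+o_P(1),\qquad X_i=\int_{|u|\le nd,\ s_i+u/n\in\mathcal D}Y_i(u)\,du,
$$

where $Y_i(u)=\exp\{\xi(s_i+u/n)-\tau^2/2\}[\exp\{\alpha_i^0c_\theta(|u|)\}-1]$.

Given the locations, $\alpha_i^0$ is normal with mean one and variance $2b^2$, and its covariance with $\xi(s_i+u/n)$ is $-b^2c_\theta(|u|)$. Hence

$$
EY_i(u)=\exp\{c_\theta(|u|)\}-1,\qquad \{EY_i(u)^2\}^{1/2}\le Cc_\theta(|u|).
$$

For fixed $s_1\ne s_2$, $u$ and $u'$, the Gaussian vectors defining $Y_1(u)$ and $Y_2(u')$ have cross-covariances tending to zero. Dominated convergence gives $EX_1\to J_\theta$ and $EX_1X_2\to J_\theta^2$, while $EX_1^2\le C$. Therefore $n^{-1}\sum X_i\to J_\theta$ in probability.

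The continuous Breuer–Major theorem states that the normalized integral over a growing square of a centred square-integrable function of a stationary Gaussian field with integrable covariance is asymptotically normal. Its variance is the integrated covariance of the transformed field (Nualart & Tilva, 2020, Theorem 3.2). Applied to $u\mapsto\xi(u/n)$ on $[0,n]^2$, it gives $T_n=n\{Z(\xi)-1\}\to N(0,J_\theta)$ in distribution.

Since $z^{-n}\ge e^{-n(z-1)}$ and $T_n$ is independent of the data, the conditional expectation in (A5) is at least $E\min\{M,\exp(-T_n-J_\theta)\}-o_P(1)$ for every $M$. As $n\to\infty$ and then $M\to\infty$, this expectation tends to $\exp(-J_\theta/2)$. We conclude that $L_{n,\theta}\ge L_\theta(\mathcal N_n)-o_P(1)$.

Finally, $EL_{n,\theta}=1$, so

$$
E\big[L_{n,\theta}-\min\{L_{n,\theta},L_\theta(\mathcal N_n),M\}\big]\to1-E\min\{L_\theta(\mathcal N),M\}.
$$

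The right side tends to zero as $M\to\infty$. This proves the reverse inequality in probability, and uniform integrability. □

We now integrate out $(\eta,\sigma)$. Let $R_n(\theta)$ be the likelihood ratio, relative to $Q$, of the marginal law of the data given $\theta$. Put $m=\eta+a\tau^2$ and $v=\sigma^2+a^2\tau^2$. Under (1), the variables $\{y_i-m(s_i)\}/v^{1/2}$ satisfy (A3) with $b=a/v^{1/2}$. The law of $(m,v)$ has density $w_\theta$ relative to that of $(\eta,\sigma^2)$. Consequently

$$
R_n(\theta)=E_Q(w_\theta L_{n,\theta}\mid\text{data}),
$$

where $L_{n,\theta}$ is evaluated at the true errors in (2). By Lemma 2, $w_\theta L_{n,\theta}$ converges in distribution to $w_\theta L_\theta(\mathcal N)$. Both have mean one, so the sequence is uniformly integrable under $Q$.

A regressogram $\hat\mu$ on about $n^{1/2}$ equal squares is uniformly consistent for every continuous $\mu_0$ under (2). Its mean squared residual $\hat\sigma^2$ is consistent for $\sigma_0^2$. In particular, $E_Q(w_\theta\mid\text{data})\to w_\theta$ by martingale convergence. The product over $\mathcal N_n\cap\{t\le T\}$ has $O_P(1)$ factors, each continuous in $\sigma_0$ and the errors, so it is consistently estimated by substituting $(\hat\mu,\hat\sigma)$. Letting $T$ grow slowly and using (A4), we see that $w_\theta L_{n,\theta}$ is within $o_P(1)$ of a function of the data. With uniform integrability, this gives

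$$
R_n(\theta)-w_\theta L_\theta(\mathcal N_n)\to0\quad\text{in }Q\text{-probability}. \tag{A6}
$$

Put $I_n(A)=n^\gamma\int_{\theta\in A}R_n(\theta)\,d\Pi$, so that the posterior of $\theta$ is $I_n$ normalized. On $\{r\le R\}$, the measure $n^\gamma\,d\Pi$ has density tending uniformly to one relative to the finite measure $c_0r^{\gamma-1}dr\,\Pi(da,d\tau,d\nu)$.

If $R_n$ is replaced by $\min(R_n,M)$, all joint moments of integrals over subsets of $\{r\le R\}$ converge, by (A6), Lemma 2 and Fubini's theorem. The expected truncation error vanishes as $n\to\infty$ and then $M\to\infty$, because $R_n(\theta)$ and its limit both have mean one. Hence the values of $I_n$ on finitely many such subsets converge jointly in distribution to those of $c_0$ times the right side of (3).

To control large $r$, we sum square roots, as in Walker (2004). Partition the parameters into blocks $t\le\min(\tau,1)<2t$ and $x\le r<2x$, where $t\le1$ and $x\ge R$ are powers of two, as is $R$. Let $p_t=\Pi\{\min(\tau,1)<2t\}$, which is $O(t^j)$ for every $j$. A block has prior mass at most $p_t\min\{C(x/n)^\gamma,\Pi(\rho\ge x/n)\}$. For any $l>\gamma/2$, Lemma 1 gives

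$$
\begin{aligned}
E_QI_n(r\ge R)^{1/2}\le{}& C\sum_t\sum_{x\ge R}p_t^{1/2}x^{\gamma/2}e^{-t^4x^2/C}\\
&+Cn^{\gamma/2-l}\sum_tp_t^{1/2}t^{-2l}\sum_x(x/n)^{2l\bar\nu}\,\Pi(\rho\ge x/n)^{1/2}.
\end{aligned}
$$

The first term is the tail of a convergent series, since the sum over all $x$ is at most $Cp_t^{1/2}t^{-\gamma}$. The second is $O(n^{\gamma/2-l})$ by Assumption 2. Thus the mass on $\{r\ge R\}$ vanishes as $n\to\infty$ and then $R\to\infty$.

This bound and Fatou's lemma show that the mass in (3) is finite. It is positive because $w_\theta L_\theta>0$ when $a^2\tau^2<\sigma_0^2$, a set of positive prior mass. Normalizing proves (i).

For (ii), it suffices to consider the three quantities with $(\hat\mu,\hat\sigma)$ in place of $(\mu_0,\sigma_0)$. Let $B_n$ be the event that one of them exceeds $\epsilon$ in absolute value. Under model (1) with $\theta$ fixed, the uniform integrability in Lemma 2 gives contiguity to (2) with parameters $(m,v)$. Hence $(\hat\mu,\hat\sigma^2)\to(m,v)$ in probability.

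We also have $\mu-m=a\xi-a\tau^2$. Since correlations at distinct points tend to zero, $\int_{\mathcal D}f(\xi)\to\int f(\tau z)\phi(z)\,dz$ in $L_2$ for continuous $f$ of at most exponential growth. Together with $\int|\exp(\tau z-\tau^2/2)-1|\phi(z)\,dz=4\Phi(\tau/2)-2$, this shows that $\mathrm{pr}(B_n\mid\theta)\to0$.

The posterior probability of $B_n\cap\{r\le R\}$ is a ratio whose numerator has $Q$-expectation $n^\gamma\int_{r\le R}\mathrm{pr}(B_n\mid\theta)\,d\Pi\to0$. Its denominator is the total mass of $I_n$, which has a positive limit in distribution. Letting $R\to\infty$ completes the proof. □

### *Proof of Theorem 2*

Write $s=(s_1,\ldots,s_n)$, and let $G$ be the law of $\xi+\sum c_i$ for fixed $(s,\psi)$. By (A2), the conditional law $G'$ of $\xi$ given $(s,\psi)$ has density proportional to $Z^{-n}$ relative to $G$. This density is log-concave.

Reweighting a Gaussian law by a log-concave function cannot increase the variance of a linear functional (Brascamp & Lieb, 1976). Applying this to all exponential tilts gives, for every continuous linear functional $X$,

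$$
E_{G'}\exp(X-E_{G'}X)\le\exp\{\mathrm{var}_G(X)/2\}. \tag{A7}
$$

Gaussian integration by parts gives

$$
E_{G'}\xi(x)=\sum_ic_i(x)-nE_{G'}\int_{\mathcal D}c(|x-x'|)p(x')\,dx'. \tag{A8}
$$

Both statements follow from their finite-dimensional versions by Riemann approximation of $Z$. Jensen's inequality bounds $Z^{-n}$ by the exponential of an affine functional, which supplies the required integrability.

For $0<z<1$, put $\rho_z=n^{z/2-1}$ and $d_z=\rho_z(\log n)^2$. The probability that some location has $j$ others within $2d_z$ is at most $n(Cnd_z^2)^j$, which tends to zero for a large fixed $j$. With probability tending to one, there are also at most $n^z(\log n)^5$ pairs within distance $d_z$. Thus, on an event $\Omega_z$ with $Q(\Omega_z)\to1$, uniformly over $\psi$ with $\rho\le\rho_z$,

$$
\Big\|\sum_ic_i\Big\|_\infty\le C,\qquad \|\Gamma\|_{\rm op}\le C,\qquad \sum_{i\ne j}c_{ij}\le Cn^z(\log n)^5. \tag{A9}
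$$

**LEMMA 3.** *On $\Omega_z$, uniformly over $\psi$ with $\rho\le\rho_z$:*

(a) *$E\{\prod_ip(s_i)\mid\psi\}\ge\exp(-Cn^z)$, with the locations held fixed;*

(b) *$\|E_{G'}\xi-\sum_ic_i\|_\infty\le Cn^{z-1}$;*

(c) *a draw from $G'$ can be coupled with independent $N(\tau^2,\tau^2)$ variables $\xi_i^*$ so that $E\sum_i\{\xi(s_i)-\xi_i^*\}^2\le Cn^z(\log n)^5$.*

*Proof.* By (A9), $E_GZ=\int\exp(\sum c_i)\le1+Cn\rho^2$. Part (a) follows from (A2) and Jensen's inequality.

By (A8), $E_{G'}\xi(x)\le C$ and $E_{G'}\int\xi\ge-Cn\rho^2$. Since $p(x)\le\exp\{\xi(x)-\int\xi\}$, inequality (A7) gives $E_{G'}p(x)^2\le C$. Substitution in (A8) proves (b).

The Gaussian logarithmic Sobolev inequality (Gross, 1975) bounds relative entropy by half the relative Fisher information. Here it gives

$$
\mathrm{KL}(G'\,\|\,G)\le\frac{n^2}2E_{G'}\iint c(|x-x'|)p(x)p(x')\,dx\,dx'\le Cn^2\rho^2\le Cn^z .
$$

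The same bound holds for the laws of $\{\xi(s_i)\}_{i\le n}$. Under $G$ this vector has law $N(\tau^21+\Gamma1,\tau^2I+\Gamma)$. By Talagrand (1996), the squared quadratic Wasserstein distance to a Gaussian law is at most twice its largest covariance eigenvalue times the relative entropy. That distance is therefore at most $Cn^z$.

The squared distance from this Gaussian law to $N(\tau^21,\tau^2I)$ is at most $|\Gamma1|^2+\tau^{-2}\mathrm{tr}(\Gamma^2)\le C\sum_{i\ne j}c_{ij}$. The triangle inequality and (A9) prove (c). □

*Step 1: the range given the locations.* Define

$$
u_0=\frac{2\kappa}{2+\kappa},\qquad u_1=\Big(\bar\nu+1+\frac{2\bar\nu}\lambda\Big)^{-1}<1 .
$$

Condition (5) says that $u_0<u_1$. Let $m(H)=\int_{\psi\in H}\prod_ip(s_i)\,d\Pi$, with total mass $m_*$. Assumption 3 gives

$$
-\log\Pi(\rho\le\rho_z)=n^{\kappa(1-z/2)+o(1)},\qquad \kappa(1-u_0/2)=u_0. \tag{A10}
$$

We claim that, with probability tending to one,

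$$
m_*\ge\exp(-Cn^z)\qquad\text{for each fixed }z\in(\min(u_0,u_1),1). \tag{A11}
$$

For $z>u_0$ this follows from (A10) and Lemma 3(a).

For $z>u_1$, put $R=n^{u_1/\lambda}$ and take a grid of mesh $h\asymp n^{-u_1/2}$. Then $n(h/R)^{2\bar\nu}\asymp n^{u_1}$. Choose a noninteger $\alpha<\bar\nu$ close enough to $\bar\nu$ that $\epsilon=(h/R)^\alpha$ satisfies $n\epsilon^2\le n^z$. Local polynomial interpolation gives

$$
\|\xi\|_\infty\le C\Big(\max_{\rm grid}|\xi|+h^\alpha[\xi]_\alpha\Big),
$$

where $[\,\cdot\,]_\alpha$ is the homogeneous Hölder seminorm of order $\alpha$. Matérn paths have finite seminorm when $\nu>\alpha$ (van der Vaart & van Zanten, 2011). By scaling, $\Pi([\xi]_\alpha\le CR^{-\alpha}\mid\rho)\ge1/C$ for all $\rho>R$.

Symmetric convex sets are positively correlated under a centred Gaussian law (Royen, 2014). Applying this given $\psi$, we find that $B=\{\rho>R,\ \|\xi\|_\infty\le C\epsilon\}$ satisfies

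$$
\Pi(B)\ge C^{-1}\Pi(\rho>R)(\epsilon/C)^{Ch^{-2}}\ge\exp(-n^z)
$$

for large $n$. Given $B$, each $\xi(x)$ is symmetric and bounded by $C\epsilon$. Jensen's inequality therefore gives

$$
\log E\Big\{\prod_ip(s_i)\,\Big|\, B\Big\}\ge-n\log\int_{\mathcal D} E(e^\xi\mid B)\ge-Cn\epsilon^2,
$$

which proves (A11).

For upper bounds we use Markov's inequality, with either $E_Qm(H)=\Pi(H)$ or Lemma 1. Let $0<z<u_1$ and $R_z=n^{\{1-z(\bar\nu+1)\}/(2\bar\nu)}$. Then $\Pi(\rho>R_z)\le\exp(-n^z)$ for large $n$. The interval $(\rho_z,R_z]$ is covered by $O(\log n)$ dyadic blocks, each having $\mathcal E\ge n^z/C$. Hence, with probability tending to one,

$$
m(\rho>\rho_z)\le\exp(-n^z/C)\qquad(0<z<u_1). \tag{A12}
$$

Using (A10) below $\rho_z$ and dyadic blocks on $(\rho_z,n^{-1/2}]$ gives in the same way

$$
m(\rho\le n^{-1/2})\le\exp(-n^z/C)\qquad\{0<z<\min(u_0,1)\}. \tag{A13}
$$

In case (i), fix a small $\delta>0$ and let $H_n=\{\rho_{u_0-\delta}<\rho\le\rho_{u_0+\delta}\}$. By (A10), the prior mass below $\rho_{u_0-\delta}$ is at most $\exp(-n^{z'})$ for some $z'>u_0$. Combine this and (A12) with (A11) for $z$ close to $u_0$. In case (ii), combine (A11) and (A13). With probability tending to one, we obtain

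$$
\Pi(H_n^c\mid s)\le n^{-3}\ \text{ in case (i)},\qquad \Pi(\rho\le n^{-1/2}\mid s)\le n^{-3}\ \text{ in case (ii)}. \tag{A14}
$$

*Step 2: including the outcomes.* Let $\mathbb M$ be the law under which $s$ is uniform and the parameters and outcomes are drawn from their conditional law given $s$ in model (1). Under $\mathbb M$, the quantities $a,\eta,\sigma$ and the standardized errors $\varepsilon_i$ retain their independent prior laws and are independent of $(s,\xi,\psi)$.

For an event $B$ concerning parameters and data, let $\mathcal R(B)$ be the integral over $B$ of the outcome likelihood with respect to $\Pi(\cdot\mid s)$, divided by the $Q$-density of $y$ given $s$. Write $\mathcal R_*$ for its total mass. Then

$$
\Pi_n(B)=\mathcal R(B)/\mathcal R_*,\qquad E_Q\mathcal R(B)=\mathbb M(B). \tag{A15}
$$

In case (ii), (A7)–(A8) give $E_{G'}\sum\xi(s_i)^2\le Cn^3$ for all $(s,\psi)$. Shifting an $N(0,\sigma^2I)$ vector by $x$ changes its law by at most $\min(1,|x|/\sigma)$ in total variation. Thus, conditionally on $|a|\le n^{-2}$, the law of $y$ given $s$ is within $o(1)$ of its law under $Q$, and their likelihood ratio tends to one in probability. It follows that $\mathcal R_*\ge n^{-2}/C$ with probability tending to one. Equations (A14)–(A15) now prove (ii).

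In case (i), put $a_n=n^{-u_0/2-\delta}$ and condition on $H_n$ and $|a|\le a_n$. On $\Omega_{u_0+\delta}$, Lemma 3(c) lets us replace $\xi(s_i)$ by $\xi_i^*$ at a total variation cost of $o(1)$, since $a_n^2n^{u_0+\delta}(\log n)^5\to0$. The outcomes then follow (2), with $(\beta,\sigma^2)$ shifted by $(a\tau^2,a^2\tau^2)$. This shift also costs $o(1)$, by continuity of translation in $L_1$. Hence $\mathcal R_*\ge a_n/C$ with probability tending to one.

By (A15), events $B_n$ therefore have vanishing posterior probability whenever

$$
\mathbb M(B_n\cap A_n)=o(a_n) \tag{A16}
$$

for some events $A_n$ determined by the data with $Q(A_n)\to1$. Below, $A_n$ always requires $\Omega_{u_0+\delta}$ and the first bound in (A14).

*Step 3: the lower bound.* Write $\bar y-\bar\mu=aD_1+V_1$, where

$$
D_1=\frac1n\sum_i\xi(s_i)-\int_{\mathcal D}\xi,\qquad V_1=\frac1n\sum_i\{\eta(s_i)+\sigma\varepsilon_i\}-\int_{\mathcal D}\eta .
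$$

On $H_n\cap\Omega_{u_0+\delta}$, Lemma 3(b) and (A9) give $E_{G'}D_1=\tau^2+o(1)$ and $\mathrm{var}_G(D_1)\le C/n$. By (A7), we have $\tau^2/2\le D_1\le2\tau^2$ except with probability at most $2e^{-n/C}$.

Under $\mathbb M$, the coefficient $a$ is independent of $(D_1,V_1)$ and has a bounded density. With $\epsilon_n=n^{-u_0/2-2\delta}$, it follows that

$$
\mathbb M(\{|\bar y-\bar\mu|\le2\epsilon_n\}\cap A_n)\le C\epsilon_n+O(n^{-3})=o(a_n).
$$

Under $Q$, $\bar y-\bar\mu_0=O_P(n^{-1/2})$, which is $o_P(\epsilon_n)$ for small $\delta$. Thus $\Pi_n(|\bar\mu-\bar\mu_0|\le\epsilon_n)\to0$ in probability.

*Step 4: the upper bound.* Divide $\mathcal D$ into equal squares with side of order $\rho_{u_0-2\delta}$. From each square containing exactly two locations, select the smaller index. Let $\mathcal P$ be the resulting set and $n_1$ its size. The number of pairs sharing a square has mean of order $n^{u_0-2\delta}$ and variance at most its mean. The expected number of triples is of smaller order. We may therefore require $n_1\ge n^{u_0-2\delta}/C$ in $A_n$.

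Write

$$
T=n_1^{-1}\sum_{i\in\mathcal P}y_i-\bar y=aD_2+V_2,
$$

where $D_2$ and $V_2$ are the same contrast applied to $\xi(s_i)$ and to $\eta(s_i)+\sigma\varepsilon_i$. On $H_n$, each selected location has a neighbour at distance $o(\rho)$. Lemma 3(b) and (A9) give $E_{G'}D_2\ge\tau^2-o(1)$ and $\mathrm{var}_G(D_2)\le C/n_1$. By (A7), $D_2\ge\tau^2/2$ except with probability at most $e^{-n_1/C}$.

Given $n_1$, the selected squares form a simple random sample, and the selected locations are uniform within them. Apply Hoeffding's inequality, with and without replacement, and the normal tail bound. When $\|\eta\|_\infty\le n^\delta$ and $\sigma\le n^\delta$, they give

$$
|V_1|\le n^{2\delta-1/2},\qquad |V_2|\le n^{2\delta}n_1^{-1/2},
$$

except with $\mathbb M$-probability at most $C\exp(-n^{2\delta}/C)$.

The same argument under $Q$ allows us to require $|T|\le n^{2\delta}n_1^{-1/2}$ in $A_n$. We also require $\max|y_i|\le\log n$. Then $\mathbb M(\{\sigma>n^\delta\}\cap A_n)\le(n^{-\delta}\log n)^n$, while $\mathbb M(\|\eta\|_\infty>n^\delta)=O(n^{-1})$ by Assumption 3.

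All the exceptional events thus satisfy (A16). With posterior probability tending to one,

$$
|a|\le2\tau^{-2}(|T|+|V_2|)\le Cn^{-u_0/2+3\delta},\qquad |\bar y-\bar\mu|\le2\tau^2|a|+|V_1|\le Cn^{-u_0/2+3\delta}.
$$

Also $\Pi_n(H_n)\to1$ in probability, by (A14) and (A16). Since $\delta$ is arbitrarily small and $u_0/2=\kappa/(2+\kappa)$, part (i) follows. □
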